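# Universality and Rigidity in the Geometry of One-Layer Neural Network Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which Riemannian geometries can be induced by the hidden layer of a one-layer neural network. We consider locally Lipschitz activation functions with finitely many convex and concave pieces, and compact sets of inputs in $\mathbb R^d$ with $d\ge2$. We allow a small continuous displacement of the inputs. In this setting we prove a dichotomy. If the activation function saturates, as every bounded one does, then finite networks reproduce every Riemannian metric to any accuracy. If it is also continuously differentiable, then countably many units reproduce the metric exactly. All other activation functions, including the rectifiers behind arc-cosine kernels, miss some metrics by arbitrarily large factors even at infinite width. The positive result rests on Besicovitch sets. It implies that a smooth kernel can be given any geometry, up to scale, while barely changing the predictions of a support vector machine with fixed regularization. Finally, we show that in fixed dimension $m$ units can stretch a ball, on average, at most $O(\sqrt{\log m})$ times more than a surrounding shell, and that this order is attained.

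## 1. Introduction

A positive-definite kernel maps its inputs to a surface in Hilbert space, and lengths on this surface give the inputs a geometry (Burges, 1999). Amari and Wu (1999) proposed to design this geometry. They modified kernels so as to magnify the region around a decision boundary.

Cho and Saul (2011) worked out the geometry of arc-cosine kernels, which arise from infinitely wide networks with Gaussian weights (Williams, 1998; Cho and Saul, 2009). They found a flat surface, several curved ones, and one that is not Riemannian. They suggested adapting these kernels in the manner of Amari and Wu, although their experiments showed no evident relation between geometry and classification error.

Zavatone-Veth et al. (2023) extended the calculations to general smooth activation functions, for which Gaussian weights always give a spherically symmetric metric. They observed experimentally that training breaks this symmetry and magnifies decision boundaries. They left open when such changes are needed for good generalization.

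In this paper we study the inverse problem: if the weights and biases may have any distribution, which geometries can one hidden layer induce? The universal approximation theorem (Leshno et al., 1993) does not answer this question, because it relies on cancellation between units in a linear readout. In the metric nothing cancels, and the contribution of each unit extends along entire hyperplanes. Simon et al. (2022) solved a different inverse problem, obtaining any dot-product kernel by a choice of activation function. Those kernels remain rotationally invariant.

Our main result settles which activation functions can induce all geometries, up to a small displacement of the inputs. It covers locally Lipschitz functions with finitely many convex and concave pieces, in dimension $d\ge2$. Smoothed threshold functions obey an analogue of the embedding theorem of Nash (1954): every Riemannian metric on a compact set is induced exactly by some one-layer kernel. Rectifiers obey an inequality that excludes some metrics at every width, although two layers of rectifiers approximate them all. Among power laws, the boundary between the two behaviors is growth like $\sqrt{|t|}$.

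We also consider the two practical questions above. We show that intrinsic geometry alone, up to scale, does not constrain the predictions of a support vector machine (SVM) with fixed regularization. We then find the width needed for local magnification. In fixed dimension, stretching a ball $R$ times more than a surrounding shell, on average, takes $\exp(\Theta(R^2))$ units in one layer.

Our proofs combine two classical ideas. The first is to add a metric one direction at a time by rapid oscillations (Nash, 1954; Kuiper, 1955; Gromov, 1986). Such oscillations are normally localized by cutoff functions, which one-layer networks lack. We localize them instead by the second idea, the compression of thin strips due to Besicovitch (1928) and Perron (1928). The effect of this compression on square functions was exploited by Fefferman (1971), and our use of it is close in spirit to the sets with prescribed projections of Falconer (1986).

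Section 2 states the dichotomy and explains its two halves. Section 3 treats classification, depth, and width. Section 4 discusses limitations and open problems. The longer proofs are in the appendices.

## 2. Analysis

In this section we define the networks under study and say what it means for one of them to induce a given geometry. We then classify the activation functions.

### 2.1. One-layer kernels

By an *activation function* we mean a nonconstant, locally Lipschitz function $\sigma:\mathbb R\to\mathbb R$ that is convex or concave on each of finitely many intervals covering the line. We write $\sigma'$ for its right derivative. A *one-layer network* is a positive Borel measure $\mu$ on weights and biases $(w,b)\in\mathbb R^d\times\mathbb R$. Its kernel is

$$k_\mu(x,y)=\int \sigma(w\cdot x+b)\,\sigma(w\cdot y+b)\,d\mu(w,b). \tag{1}$$

Its feature map sends $x$ to the function $\Phi(x)=\sigma(w\cdot x+b)$ in $L^2(\mu)$, and is defined wherever $k_\mu(x,x)$ is finite. The network has $m$ *units* if $\mu$ consists of $m$ weighted point masses.

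The arc-cosine kernel of degree $n\ge1$ has Gaussian weights, zero biases, and $\sigma(t)=\max(t,0)^n$. The smoothed kernel of Cho and Saul (2011) uses instead a rescaling of the cumulative Gaussian function $\Psi$.

Our classification depends on the energy $E(T)=\int_{-T}^T\sigma'(t)^2\,dt$. We call $\sigma$ *saturating* if

$$\liminf_{T\to\infty}\frac{E(2T)}{E(T)}=1. \tag{2}$$

A bounded activation function has a bounded and integrable derivative, so it is saturating. If $\sigma'$ fails to tend to zero at either end of the line, then $\sigma$ is not saturating (see Lemma B.2). If $|\sigma'(t)|$ is comparable to $|t|^{\beta-1}$ for large $|t|$, then $\sigma$ is saturating exactly when $\beta\le\frac12$.

### 2.2. Riemannian geometry

The metric of a finite network is

$$g(x)=\int\sigma'(w\cdot x+b)^2\,ww^\top\,d\mu(w,b). \tag{3}$$

This tensor is strongly constrained. For smooth $\sigma$, its derivative is symmetric in all three indices (Zavatone-Veth et al., 2023), so it is the Hessian of a function. In dimension $d\ge3$, a generic metric is not a Hessian in any smooth coordinates (Amari and Armstrong, 2014).

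The tensor also cannot be localized. Consider the ball and shell

$$U=\{|x|<\tfrac14\},\qquad V=\{\tfrac12<|x|<1\}.$$

A line that meets $U$ has length at most $\frac12$ in $U$ and at least $1$ in $V$. Each term of eq. (3) is constant along lines orthogonal to its weight vector. Hence

$$\int_U\operatorname{tr}g\;\le\;\int_V\operatorname{tr}g. \tag{4}$$

Thus we cannot prescribe $g$ pointwise in the original coordinates. We ask instead for the intrinsic geometry of the surface, allowing each input to move slightly.

By a *metric* $G$ we mean a continuous field of positive-definite matrices on $\mathbb R^d$. A *curve* is any continuous path. We write $L$ for length in Hilbert space and $L_G$ for length in the metric $G$; both are infinite for nonrectifiable curves.

**Definition.** Let $\Omega\subset\mathbb R^d$ be compact. A feature map $\Phi$, or its kernel, *realizes $G$ on $\Omega$ with distortion $D$ and displacement $\varepsilon$* if there is a continuous injection $h:\Omega\to\mathbb R^d$, with $|h(z)-z|\le\varepsilon$ for all $z$, such that

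$$D^{-1}L_G(\gamma)\le L(\Phi\circ h\circ\gamma)\le D\,L_G(\gamma) \tag{5}$$

for every curve $\gamma$ in $\Omega$. The realization is *exact* if $D=1$.

**Theorem 1.** *Let $d\ge2$, and let $\sigma$ be an activation function.*

*(a) Suppose that $\sigma$ is saturating. For every compact $\Omega$, metric $G$, and $\varepsilon>0$, some finite one-layer network realizes $G$ on $\Omega$ with distortion $1+\varepsilon$ and displacement $\varepsilon$, and with $h$ a smooth diffeomorphism. If $\sigma$ is also $C^1$, then some one-layer network with countably many units realizes $G$ exactly, with displacement $\varepsilon$ and a continuous $h$. In both cases $\Phi\circ h$ is injective.*

*(b) Suppose that $\sigma$ is not saturating. For every $D\ge1$ there is a smooth metric that no one-layer network, finite or infinite, realizes on the closed unit ball with distortion $D$ and displacement $1/100$.*

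The set $\Omega$ may be a ball or any compact connected submanifold. In the exact case the surface $\Phi(h(\Omega))$, with its geodesic distance, is then isometric to $(\Omega,G)$. Table 1 summarizes some examples.

Table 1: Metrics realized on compact sets in dimension $d\ge2$, with arbitrarily small displacement.

| Activation function | Hidden layers | Metrics realized |
|---|---|---|
| $\Psi$, logistic, tanh | 1 | all, exactly |
| clipped linear | 1 | all, with distortion $1+\varepsilon$ |
| $\max(t,0)^n$ for $n\ge1$, softplus, GELU | 1 | not all, for any fixed distortion |
| $\max(t,0)$ | 2 | all, with distortion $1+\varepsilon$ |

### 2.3. Saturating activation functions

The mechanism behind part (a) is as follows. Take $m$ steep sigmoids of unit height whose transition layers are nearly parallel. A path that crosses the layers one at a time has length $m$ in feature space. A path that crosses them all at once has length $\sqrt m$.

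By tilting the layers slightly, we can make them disjoint over a small cube and heavily overlapping away from it. The cost of crossing them is then localized, even though every unit extends across the whole domain. This does not contradict eq. (4), because length is the integral of the square root of the metric.

Appendix A shows that the cost of crossing can approximate any nonnegative continuous function of position. Appendix B stacks such arrangements at high frequency and in several directions to produce a prescribed metric. The added units can have arbitrarily small amplitude, which gives a stronger form of the exact statement.

**Theorem 2.** *Let $\sigma$ be saturating and $C^1$. Let $k_0$ be a kernel on $\mathbb R^d$ whose feature map is $C^1$, with induced tensor $g_0$. Let $\Omega$ be compact, and let $G$ be a metric such that $G-g_0$ is positive definite on $\Omega$. For every ball $B$ and $\varepsilon>0$, there is a network $\mu$ with countably many units such that:*

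1. *$\mu$ has total mass at most $\varepsilon$, and $k_\mu(x,x)\le\varepsilon$ on $B$;*
2. *$k_0+k_\mu$ realizes $G$ on $\Omega$ exactly, with displacement $\varepsilon$ and with $\Phi\circ h$ injective.*

For example, let $k_0$ be the smoothed arc-cosine kernel. Adding an arbitrarily small mass of biased units to its Gaussian weight distribution produces any desired geometry on $\Omega$, up to a constant factor.

### 2.4. Non-saturating activation functions

Part (b) follows from an inequality that holds at every width. Given inputs $x$ and $y$, extend the segment $[x,y]$ to twice its length, with endpoints

$$x'=\tfrac12(3x-y),\qquad y'=\tfrac12(3y-x).$$

**Proposition 3.** *Suppose that $\sigma$ is not saturating. There is a constant $C_\sigma$ such that, for every one-layer network and every curve $c$ from $x'$ to $y'$,*

$$L(\Phi\circ[x,y])\le C_\sigma\,L(\Phi\circ c), \tag{6}$$

*provided that $\Phi$ is defined on the segment and on the curve. For $\sigma(t)=\max(t,0)$ one may take $C_\sigma=1/\sqrt2$.*

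The proof is in Appendix C. Informally, such a network cannot make it expensive to cross a region and cheap to go around it.

*Proof of Theorem 1(b).* Let $G=a(z)^2I$, where $a$ is smooth and positive, $a=R$ for $|z|\le0.5$, and $a=1$ for $|z|\ge0.6$. Suppose that a network realizes $G$ with distortion $D$ and displacement $1/100$. By Brouwer's fixed point theorem, the image of $h$ contains the ball of radius $0.99$.

Fix a unit vector $e$, and let $x=-0.4e$ and $y=0.4e$. Then $x'=-0.8e$ and $y'=0.8e$. Since $d\ge2$, the points $h^{-1}(x')$ and $h^{-1}(y')$ are joined by a curve of length less than $3$ in the region where $a=1$. Its image under $h$ is a curve $c$ with $L(\Phi\circ c)\le3D$.

The preimage of $[x,y]$ is a curve in the region where $a=R$, and its endpoints are at least $0.78$ apart. Thus $L(\Phi\circ[x,y])\ge0.78R/D$. For $R>4C_\sigma D^2$, this contradicts eq. (6). ∎

## 3. Extensions

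In this section we apply the dichotomy to classification. We then examine the roles of depth and width.

### 3.1. Large margin classification

Consider an SVM without offset and with regularization parameter $\nu>0$. Its decision function is $u\cdot\Phi(x)$, where $u$ minimizes $\nu\|u\|^2$ plus the mean hinge loss on the training set.

**Corollary 4.** *Let $\sigma$ be saturating and $C^1$, and let $k_0$ have a $C^1$ feature map. For every compact $\Omega$ and metric $G$, there is a scale $t>0$ with the following property. For every ball $B$ and all $\nu_0,\eta>0$, there is a one-layer network $\mu$ such that:*

1. *$k_0+k_\mu$ realizes $tG$ on $\Omega$ exactly, with displacement $\eta$;*
2. *for every training set in $B$ and every $\nu\ge\nu_0$, the decision functions for $k_0$ and $k_0+k_\mu$ differ by at most $\eta$ on $B$.*

*Proof.* Choose $t$ so that $tG>g_0$ on $\Omega$, and apply Theorem 2. What remains is a standard stability argument (compare Cortes et al., 2010).

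Write the objective as $J(u,v)$, where $u$ acts on the features of $k_0$ and $v$ on those of $k_\mu$. Let $(u_*,v_*)$ minimize $J$, and let $u_0$ minimize $J(\cdot,0)$. The hinge loss is 1-Lipschitz, so

$$J(u_*,v_*)\ge J(u_*,0)+\nu\|v_*\|^2-\sqrt\varepsilon\,\|v_*\|\ge J(u_0,0)-\frac{\varepsilon}{4\nu}.$$

By strong convexity, $(u_*,v_*)$ is within $\sqrt\varepsilon/(2\nu)$ of $(u_0,0)$. The decision functions at $x\in B$ therefore differ by at most $\sqrt{\varepsilon\,(k_0(x,x)+\varepsilon)}/(2\nu)$. Take $\varepsilon$ small. ∎

Any sufficiently large $t$ works. Hence there are two kernels with isometric surfaces, one of which classifies like the linear kernel and the other like a Gaussian kernel, to any fixed accuracy and for all $\nu\ge\nu_0$.

### 3.2. Multilayer networks

The obstruction for rectifiers disappears with one more layer. This follows from Nash's spiral construction and a finite version of the flatness of the degree-one arc-cosine kernel.

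**Proposition 5.** *Let $\sigma(t)=\max(t,0)$. For every compact $\Omega$, metric $G$, and $\varepsilon>0$, there is a finite network with two hidden layers whose second layer realizes $G$ on $\Omega$ with distortion $1+\varepsilon$ and no displacement.*

*Proof.* Using a fine partition of unity and diagonalizing $G$ at one point of each patch, approximate $G$ uniformly on $\Omega$ by a finite sum $\sum_ka_k(x)^2w_kw_k^\top$ with smooth $a_k$. Let $F$ have the components $\lambda^{-1}a_k\cos(\lambda w_k\cdot x)$ and $\lambda^{-1}a_k\sin(\lambda w_k\cdot x)$. Its metric differs from that sum by $O(\lambda^{-2})$. Fix a large $\lambda$.

On a ball containing $\Omega$, each component of $F$ is a $C^1$ limit of polynomials. Every polynomial is a linear combination of powers of affine functions. Replacing these powers by piecewise linear interpolants gives a map $\tilde F$ such that $F-\tilde F$ has arbitrarily small Lipschitz constant. The components of $\tilde F$ are affine combinations of rectifiers, which form the first layer.

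Take the second layer to be $\sigma(\tilde F_j)$ and $\sigma(-\tilde F_j)$ for all $j$. The map $y\mapsto(\sigma(y_j),\sigma(-y_j))_j$ is bi-Lipschitz and preserves the speed of every Lipschitz curve almost everywhere. It therefore preserves all lengths. ∎

### 3.3. Magnification at finite width

We now measure magnification directly in the input coordinates. Let $s(x)=\sqrt{\operatorname{tr}g(x)}$. Up to a factor $\sqrt d$, this is the root-mean-square stretch of a short, randomly oriented segment at $x$. By eq. (4), the integral of $s^2$ over $U$ never exceeds its integral over $V$. The integral of $s$ can do so, but only by a slowly growing factor.

**Theorem 6.** *Let $d\ge2$ and $m\ge2$. Every one-layer network with at most $m$ units satisfies*

$$\int_Us\;\le\;C\sqrt{\log m}\int_Vs, \tag{7}$$

*where $C$ is an absolute constant, independent of the weights and the activation function. Conversely, for $\sigma=\Psi$ there is a network with at most $m$ units such that*

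$$\int_Us\;\ge\;c_d\sqrt{\log m}\int_Vs\;>\;0,$$

*where $c_d>0$ depends only on $d$.*

The proof is in Appendix D. With two layers, the single feature $\max(\frac14-\|x\|_1,0)$ has $s=0$ on $V$ and $s>0$ on part of $U$, and it uses only $2d+1$ rectifiers.

## 4. Discussion

We have characterized the activation functions, within a broad class, for which one hidden layer can induce every Riemannian geometry up to a small displacement. Sigmoids and rectifiers are both universal for approximating functions, but they fall on opposite sides of this criterion. For sigmoids, local magnification is possible, though its average strength grows only as the square root of the logarithm of the width.

Corollary 4 bears on the missing link between geometry and performance noted by Cho and Saul (2011). Among general kernels, and at fixed regularization, intrinsic geometry alone cannot supply that link. A positive theory must restrict the kernels, for example by controlling how sharply their surfaces bend, or must let the regularization tend to zero.

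Several questions remain. Theorem 1(b) assumes a small displacement, and we do not know whether rectifier networks can realize every geometry under unrestricted changes of coordinates. Activation functions with infinitely many oscillations lie outside our classification. Theorem 6 concerns averages in the original coordinates, so it does not determine the number of units needed in Theorem 1(a). Finally, our networks are built by hand, and it would be interesting to know whether training produces similar patterns of overlap.

## Appendix A. Derivation of walls with prescribed toll

A *wall* is a finite sum

$$\rho(x,t)=\sum_jr_j\big(t-\ell_j(x)\big),\qquad x\in\mathbb R^d,\ t\in\mathbb R,$$

where the $\ell_j$ are affine and the $r_j$ are smooth, nonnegative, and compactly supported. Its *toll* is the continuous function

$$\tau_\rho(x)=\int\sqrt{\rho(x,t)}\,dt.$$

We begin with a version of the Perron tree. Its description by binary digits follows the planar construction of Keich (1999).

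**Lemma A.1.** *Let $n\ge1$ and $r,R>0$. Put $Q=[-r,r]^n$ and $Q'=(-2r,2r)^n$. There are constants $c\in(0,1)$ and $C$ such that, for every $N\ge1$, some $2^N$ affine functions $y_u$ on $\mathbb R^n$ have the following properties.*

*(i) Their values and gradients are bounded by $C$ for $|x|\le R$.*

*(ii) For $x\in Q$, the values $y_u(x)$ are at least $c2^{-N}$ apart.*

*(iii) For $x\notin Q'$ with $|x|\le R$, the values are covered by at most $2^{N/2}$ intervals of total length at most $C/N$.*

*Proof.* Let $P_s$, for $0\le s\le1$, be a piecewise linear path of affine functions. It starts at the constant $1$, moves through the $2n$ vertices $1\pm x_j/(2r)$ during $[0,\frac12]$, and then stays fixed. Thus $P_s\ge\frac12$ on $Q$. If $x\notin Q'$, then some vertex is nonpositive at $x$, so $P_s(x)=0$ for some $s\le\frac12$.

Set $\ell_s=e^{-Ms}P_s$, with $M$ so large that $\ell_s(x)$ is nonincreasing in $s$ for all $x\in Q$. Then $\ell_s\ge c:=e^{-M}/2$ on $Q$. Let $\Lambda$ be a Lipschitz constant for $s\mapsto\ell_s(x)$, valid for all $|x|\le R$. Define

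$$y_u(x)=\sum_{k=1}^N2^{-k}u_k\,\ell_{k/N}(x),\qquad u\in\{0,1\}^N.$$

Property (i) is clear. If $x\in Q$ and $u,u'$ first differ at index $k$, then

$$|y_u(x)-y_{u'}(x)|\ge2^{-k}\ell_{k/N}(x)-\sum_{j=k+1}^N2^{-j}\ell_{j/N}(x)\ge2^{-N}\ell_{k/N}(x),$$

which gives (ii).

For (iii), choose $s\le\frac12$ with $\ell_s(x)=0$, and let $k=\lfloor Ns\rfloor$. For $j>k$ we have $|\ell_{j/N}(x)|\le\Lambda(j-k)/N$. The values with given first $k$ digits therefore lie in an interval of length

$$\sum_{j>k}2^{-j}\,\frac{\Lambda(j-k)}{N}\le2^{-k}\,\frac{2\Lambda}{N}.$$

There are $2^k\le2^{N/2}$ such intervals. ∎

**Lemma A.2.** *Let $K\subset\mathbb R^d$ be compact, let $\tau\ge0$ be continuous on $\mathbb R^d$, and let $\delta>0$. There is a wall $\rho$ such that, for every $x\in K$, we have $|\tau_\rho(x)-\tau(x)|\le\delta$ and $\rho(x,\cdot)$ is supported in $[0,\delta]$.*

*Proof.* Translates and nonnegative multiples of tolls are tolls. On a bounded set, so are finite sums, because we can shift the walls in $t$ until their supports are disjoint. The replacement $\rho(x,t)\to\theta^{-2}\rho(x,t/\theta)$ preserves the toll for every $\theta>0$. Together with a shift, it secures the support condition. It remains to approximate $\tau$.

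Fix a small $r$, let $Z=K+\overline{Q'}$, and choose $R$ with $|x-z|\le R$ for all $x\in K$ and $z\in Z$. Apply Lemma A.1 with $n=d$. Choose a nonzero smooth function $\phi\ge0$ supported in $[0,c]$, and let $\tau_N$ be the toll of

$$\rho_N(x,t)=\sum_u\phi\big(2^N(t-y_u(x))\big).$$

For $x\in Q$ the summands do not overlap, so $\tau_N(x)=\int\sqrt\phi$. For $x\notin Q'$ with $|x|\le R$, the support of $\rho_N(x,\cdot)$ has measure $O(1/N)$, while $\int\rho_N\,dt=\int\phi$. By the Cauchy–Schwarz inequality, $\tau_N(x)=O(N^{-1/2})$ there.

The integral $I_N=\int_{Q'}\tau_N$ is bounded below independently of $N$. For $x\in K$, the function

$$I_N^{-1}\int_Z\tau(z)\,\tau_N(x-z)\,dz$$

is thus a weighted average of $\tau$ over $x-Q'$, plus $O(N^{-1/2})$. It is uniformly close to $\tau$ if we take $r$ small and then $N$ large. Since $\tau_N$ is continuous, this integral is a uniform limit on $K$ of finite nonnegative combinations of translates of $\tau_N$. These are tolls on $K$. ∎

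## Appendix B. Derivation of networks with prescribed metric

For a diffeomorphism $f$, let $f^*g=Df^\top(g\circ f)\,Df$. We say that two tensors *agree within $\varepsilon$* if $e^{-\varepsilon}g'\le g\le e^\varepsilon g'$. This relation survives pullback and the addition of a common positive semidefinite tensor, and errors add along a chain of such relations.

An *$\varepsilon$-diffeomorphism* is a smooth diffeomorphism of $\mathbb R^d$ that moves no point by more than $\varepsilon$. A *ridge tensor* is a finite sum

$$p(x)=\sum_jr_j(w_j\cdot x)\,w_jw_j^\top$$

with continuous $r_j\ge0$.

**Lemma B.1.** *Let $g$ be a metric, $w$ a unit vector, $a\ge0$ a continuous function, and $K$ a compact set. For every $\varepsilon>0$ there are a ridge tensor $p$ and an $\varepsilon$-diffeomorphism $f$ such that $f^*(g+p)$ and $g+a\,ww^\top$ agree within $\varepsilon$ on $K$.*

*Proof.* By mollification we may assume that $g$ is smooth. Let $K'$ be a closed ball containing the 1-neighborhood of $K$. Define

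$$\alpha=(w^\top g^{-1}w)^{-1},\qquad v=\alpha g^{-1}w,\qquad g_\perp=g-\alpha ww^\top.$$

Then $w\cdot v=1$ and $g_\perp v=0$. The Cauchy–Schwarz inequality gives $g_\perp\ge0$.

Apply Lemma A.2 on $K'$, with $\tau=\sqrt{\alpha+a}-\sqrt\alpha$ and a small $\delta<1$. Periodize the resulting wall:

$$\bar\rho(x,t)=\sum_{n\in\mathbb Z}\rho(x,t-n)=\sum_j\bar r_j\big(t-\ell_j(x)\big).$$

Let $\beta(x)=\int_0^1\sqrt{\alpha+\bar\rho}\,dt$. On $K'$, the support condition gives $|\beta-\sqrt\alpha-\tau_\rho|\le\delta\sqrt\alpha$. We can therefore fix $\delta$ so that $\beta^2$ and $\alpha+a$ agree within $\varepsilon/2$ on $K'$.

For large $\lambda$, put $w_j=w-\nabla\ell_j/\lambda$ and

$$p(x)=\sum_j\bar r_j\big(\lambda w\cdot x-\ell_j(x)\big)\,w_jw_j^\top.$$

The argument of $\bar r_j$ equals $\lambda w_j\cdot x-\ell_j(0)$, so $p$ is a ridge tensor. With $\bar\rho$ evaluated at $(x,\lambda w\cdot x)$, we have

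$$g+p=g_\perp+(\alpha+\bar\rho)\,ww^\top+O(1/\lambda). \tag{B.1}$$

Next we remove the oscillation by a change of coordinates. The smooth positive function $\xi(x,t)=\sqrt{\alpha+\bar\rho}/\beta$ has mean one in $t$. Hence $\chi(x,t)=\int_0^t(\xi-1)$ is smooth and periodic in $t$. Let $\zeta$ be a compactly supported smooth cutoff with $0\le\zeta\le1$ and $\zeta=1$ on $K'$. Define

$$H(x)=x+\lambda^{-1}\zeta(x)\,\chi(x,\lambda w\cdot x)\,v(x).$$

Uniformly in $x$,

$$DH=I+\zeta(\xi-1)\,vw^\top+O(1/\lambda).$$

The leading matrix has determinant $1+\zeta(\xi-1)$, which is positive and bounded away from zero. For large $\lambda$, the map $H$ is thus a local diffeomorphism equal to the identity outside a compact set. It is a covering of $\mathbb R^d$, and hence a diffeomorphism. It moves points by $O(1/\lambda)$.

Using $w\cdot v=1$, $g_\perp v=0$, and uniform continuity, we find on $K'$ that

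$$H^*(g+a\,ww^\top)=g_\perp+\frac{\alpha+a}{\beta^2}\,(\alpha+\bar\rho)\,ww^\top+o(1). \tag{B.2}$$

The leading terms in eqs. (B.1) and (B.2) are uniformly positive definite on $K'$ and agree within $\varepsilon/2$. So the left sides agree within $\varepsilon$ for large $\lambda$. Take $f=H^{-1}$, which maps $K$ into $K'$. ∎

**Lemma B.2.** *Let $\sigma$ be saturating. Then $\sigma'(t)\to0$ as $|t|\to\infty$. Moreover, for every ridge tensor $p$, ball $B$, and $\varepsilon>0$, there is a finite network $\mu$ of total mass at most $\varepsilon$ whose metric $g_\mu$ and kernel satisfy $\|g_\mu-p\|\le\varepsilon$ and $k_\mu(x,x)\le\varepsilon$ on $B$.*

*Proof.* Let $\psi=\sigma'^2$. Each tail of $\psi$ is eventually monotone, so it is either bounded or nondecreasing in $|t|$. It follows that

$$E(T)\le CT+E(2T)-E(T)$$

for large $T$. If some tail did not tend to zero, then $E(2T)-E(T)\ge cT$ for large $T$. We would then have $E(T)\le C'\,(E(2T)-E(T))$, contrary to eq. (2). Thus both tails eventually decrease to zero.

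Consequently $E(jT)-E(T)\le j\,(E(2T)-E(T))$ for positive integers $j$ and large $T$. By eq. (2), we can choose $T_n\to\infty$ and integers $j_n\to\infty$ with

$$E(j_n^2T_n)/E(T_n)\to1.$$

Put $A_n=j_nT_n$ and $E_n=E(T_n)$. The function $\psi_n(t)=A_n\psi(A_nt)/E_n$ has integral one over $|t|\le1/j_n$. Its integral over $1/j_n<|t|\le j_n$ tends to zero.

It suffices to treat one term $r(w\cdot x)\,ww^\top$, and we may assume that $r$ has compact support. Take the units $\sigma(A_n(w\cdot x-b))$, with $b$ distributed according to the density $r(b)/(A_nE_n)$. For this measure, the integral in eq. (3) equals $(r*\psi_n)(w\cdot x)\,ww^\top$. It converges uniformly on $B$ to the desired term. The total mass is $\|r\|_1/(A_nE_n)$, which tends to zero.

Let $M\ge1$ bound $|w\cdot x-b|$ for $x\in B$ and $b$ in the support of $r$. For $|t|\le MA_n$, the Cauchy–Schwarz inequality gives

$$|\sigma(t)|\le|\sigma(0)|+\sqrt{T_nE_n}+\sqrt{MA_n\big(E(MA_n)-E_n\big)}=o\big(\sqrt{A_nE_n}\big).$$

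Hence $k_\mu(x,x)\to0$ uniformly on $B$.

Finally, fix a large $n$ and replace the integral over $b$ by a Riemann sum. The errors tend to zero uniformly in $x$, because $r$ and $\sigma$ are continuous and $\psi$ has bounded variation on bounded intervals. ∎

**Lemma B.3.** *Let $\sigma$ be saturating, and let $K$ be a compact subset of the interior of a ball $B$. Let $g\ge0$ be a continuous tensor on $\mathbb R^d$, and let $G$ be a metric with $g<G$ on $K$. For every $\varepsilon>0$ there are a finite network $\mu$ and an $\varepsilon$-diffeomorphism $f$ such that $f^*(g+g_\mu)$ and $G$ agree within $\varepsilon$ on $K$. In addition, $f(K)\subset B$, the total mass of $\mu$ is at most $\varepsilon$, and $k_\mu(x,x)\le\varepsilon$ on $B$.*

*Proof.* We first show that Lemma B.1 remains true with $a\,ww^\top$ replaced by a finite sum $q=\sum_ka_kw_kw_k^\top$. We use induction on the number of terms, for all background metrics and compact sets at once.

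Let $\hat g$ be the background metric, and write $q=q'+a\,ww^\top$. Lemma B.1, applied with background $\hat g+q'$, gives $p_1$ and $f_1$ with

$$f_1^*(\hat g+q'+p_1)\approx\hat g+q\quad\text{on }K.$$

The induction hypothesis, applied with background $\hat g+p_1$, gives $p_2$ and $f_2$ with

$$f_2^*(\hat g+p_1+p_2)\approx\hat g+p_1+q'\quad\text{on }f_1(K).$$

Here all errors and displacements can be made at most $\varepsilon/2$. Then $p=p_1+p_2$ and $f=f_2\circ f_1$ complete the induction.

Now choose $\delta>0$ with $\hat g:=g+\delta I<G$ on $K$. A fine partition of unity, followed by diagonalization at one point of each patch, approximates $G-\hat g$ uniformly on $K$ by a sum $q$ as above. We obtain $p$ and $f$ such that $f^*(g+\delta I+p)$ is as close to $G$ on $K$ as we wish, with $f(K)\subset B$.

The tensor $\delta I+p$ is a ridge tensor. Approximate it on $B$ by Lemma B.2. Since $g+\delta I+p\ge\delta I$, a small absolute error is a small relative error, and so it remains small after pullback. ∎

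*Proof of the approximate statement in Theorem 1(a).* Let $B$ be a closed ball containing the 1-neighborhood of $\Omega$. Apply Lemma B.3 with $K=\Omega$ and $g=0$, and put $h=f$.

There is an interval, centered at some $t_*$, on which $\sigma'$ has constant sign and is bounded away from zero. Append the $d$ *coordinate units* $\sigma(t_*+\delta x_j)$, with $\delta$ so small that their arguments stay in this interval on $B$. They make $\Phi$ bi-Lipschitz on $B$. By giving them small mass, we make their contributions to the metric and the kernel as small as we wish.

A curve in $B$ is now rectifiable exactly when its image under $\Phi$ is. For a Lipschitz curve, the chain rule shows that the speed of its image is given almost everywhere by eq. (3). This remains true when $\sigma$ has kinks: they are countable, and the argument of a unit has zero derivative at almost every time at which it lies on one. Integration gives eq. (5). ∎

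*Proof of Theorem 2.* We may assume that $\varepsilon\le1$ and that $B$ is closed and contains the 1-neighborhood of $\Omega$. Let $\Phi^{(0)}$ consist of the features of $k_0$ and coordinate units as above. Choose the latter so that their mass and kernel are at most $\varepsilon/2$ and the combined metric stays below $G$ on $\Omega$. Let $h_0$ be the identity.

We construct $C^1$ feature maps $\Phi^{(n)}$, with metrics $g^{(n)}$, and diffeomorphisms $h_n$ such that

$$(1-2^{-n})\,G<h_n^*g^{(n)}<G\quad\text{on }\Omega. \tag{B.3}$$

This holds for $n=0$. Suppose that it holds for $n$. By continuity it holds on an open neighborhood $O_n$ of $\Omega$. Choose $\delta_n>0$ such that, whenever $z\in\Omega$ and $|x-h_n(z)|\le\delta_n$, the point $h_n^{-1}(x)$ lies in $O_n$ and within $2^{-n}$ of $z$.

Choose $\theta\in(1-2^{-n-1},1)$ with $h_n^*g^{(n)}<\theta G$ on $\Omega$. Apply Lemma B.3 on $h_n(\Omega)$, with background $g^{(n)}$, target $\theta\,(h_n^{-1})^*G$, and tolerance

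$$\varepsilon_n\le2^{-n-2}\min(\varepsilon,\delta_0,\dots,\delta_n).$$

Append the new units to obtain $\Phi^{(n+1)}$, and set $h_{n+1}=f\circ h_n$. For small enough $\varepsilon_n$, eq. (B.3) holds for $n+1$. The displacements sum to at most $\varepsilon/2$, so every $h_n(\Omega)$ lies in the interior of $B$.

The added units together form a network $\mu$ satisfying the first assertion of the theorem. The maps $\Phi^{(n)}$, padded with zeros, converge uniformly on $B$ to the feature map $\Phi$ of $k_0+k_\mu$. The maps $h_n$ converge uniformly to a map $h$ with $|h-\mathrm{id}|\le\varepsilon$ and $|h-h_n|\le\delta_n$.

By the choice of $\delta_n$, the maps $h_n^{-1}\circ h$ send $\Omega$ into $O_n$ and converge uniformly to the identity on $\Omega$. In particular $h$ is injective on $\Omega$. Because of the coordinate units, so is $\Phi\circ h$.

It remains to compare lengths. Recall that $L$ and $L_G$ are lower semicontinuous under uniform convergence. Let $\gamma$ be a curve in $\Omega$. For $j\ge n$, the map $\Phi^{(n)}$ is an orthogonal projection of $\Phi^{(j)}$, so

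$$L(\Phi^{(n)}\circ h_j\circ\gamma)\le L(\Phi^{(j)}\circ h_j\circ\gamma)\le L_G(\gamma).$$

Letting $j\to\infty$ and then $n\to\infty$ gives $L(\Phi\circ h\circ\gamma)\le L_G(\gamma)$.

Conversely, the curves $\gamma_n=h_n^{-1}\circ h\circ\gamma$ lie in $O_n$ and converge uniformly to $\gamma$. By eq. (B.3),

$$L(\Phi\circ h\circ\gamma)\ge L(\Phi^{(n)}\circ h_n\circ\gamma_n)\ge\sqrt{1-2^{-n}}\;L_G(\gamma_n).$$

Letting $n\to\infty$ gives the reverse inequality. ∎

The exact statement in Theorem 1(a) is the case $k_0=0$.

## Appendix C. Derivation of the segment inequality

For an interval $J$, let $2J$ be the concentric interval of twice its length.

**Lemma C.1.** *If $\sigma$ is not saturating, there is a constant $C_\sigma$ such that every bounded interval $J$ satisfies*

$$|J|\int_J\sigma'^2\;\le\;C_\sigma^2\left(\int_{2J}|\sigma'|\right)^2. \tag{C.1}$$

*Proof.* Write $f=|\sigma'|$, $l=|J|$, and $I=\int_{2J}f$. The function $f$ is locally bounded and is monotone between finitely many breakpoints. Choose $t_0$ so that all breakpoints lie in $(-t_0,t_0)$ and

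$$E(T)\le C\,\big(E(2T)-E(T)\big)\qquad\text{for }T\ge t_0. \tag{C.2}$$

This is possible because eq. (2) fails.

*Case $l\le32t_0$.* Close to a breakpoint and on either side of it, $f$ is either nondecreasing in the direction away from the breakpoint, or varies by at most a factor of two. So there is an $s_0>0$ with the following property. For $s\le s_0$, every point $t$ other than a breakpoint has an adjacent interval of length $s$ on which $f\ge f(t)/2$.

Take $s=\min(s_0,l/2)$. For $t\in J$, the adjacent interval lies in $2J$. Hence $f(t)\le2I/s\le C'I/l$, and eq. (C.1) follows.

*Case $l>32t_0$.* Put $T=l/16$. Suppose that $|t|\ge T$ and that $t$ is within $l/4$ of $J$. Then $[t-T/2,\,t+T/2]$ lies in $2J$ and contains no breakpoint. By monotonicity,

$$f(t)\le2I/T=32I/l. \tag{C.3}$$

This controls the part of $J$ outside $[-T,T]$. If $J$ meets $[-T,T]$, then every point of $[-2T,2T]$ is within $3T<l/4$ of $J$. Eqs. (C.2) and (C.3) then give $E(T)\le C''I^2/l$, which controls the remaining part. ∎

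For $\sigma(t)=\max(t,0)$, rescale so that $|J|=1$, and let $s>0$ be the length of the positive part of $J$. Then $\int_J\sigma'^2=s$ and $\int_{2J}|\sigma'|\ge s+\frac12$. Since $s\le\frac12(s+\frac12)^2$, we may take $C_\sigma^2=\frac12$.

*Proof of Proposition 3.* For each $(w,b)$, let $J$ be the interval between $w\cdot x+b$ and $w\cdot y+b$. The corresponding interval for $x'$ and $y'$ is $2J$.

Divide $[x,y]$ into pieces of relative lengths $\Delta_j$, with feature increments $\Delta\Phi_j$. Two applications of the Cauchy–Schwarz inequality give

$$\Big(\sum_j\|\Delta\Phi_j\|\Big)^2\le\sum_j\frac{\|\Delta\Phi_j\|^2}{\Delta_j}\le\int\Big(|J|\int_J\sigma'^2\Big)\,d\mu.$$

The last expression therefore bounds $L(\Phi\circ[x,y])^2$.

Now take successive points $c_j$ on the curve $c$. By the triangle inequality in $L^2(\mu)$,

$$L(\Phi\circ c)\ge\Big\|\sum_j\big|\sigma(w\cdot c_{j+1}+b)-\sigma(w\cdot c_j+b)\big|\Big\|_{L^2(\mu)}.$$

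Along nested partitions with mesh tending to zero, the inner sum increases to the total variation of $\sigma(w\cdot c+b)$. This is at least $\int_{2J}|\sigma'|$, since the argument passes continuously from one end of $2J$ to the other. By monotone convergence,

$$L(\Phi\circ c)^2\ge\int\Big(\int_{2J}|\sigma'|\Big)^2d\mu.$$

Lemma C.1 completes the proof. ∎

## Appendix D. Derivation of the bounds on magnification

We use the following theorem of Katz (1999). For any unit vectors $v_1,\dots,v_m$ in $\mathbb R^2$, with $m\ge2$, let

$$Mf(x)=\max_i\;\sup_{r>0}\;\frac1{2r}\int_{-r}^r|f(x+tv_i)|\,dt.$$

Then $|\{Mf>\lambda\}|\le C\lambda^{-2}(\log m)\,\|f\|_2^2$ for all $\lambda>0$, with an absolute constant $C$. Marcinkiewicz interpolation with the trivial bound on $L^\infty$ gives

$$\int(Mf)^4\le C\log m\int|f|^4. \tag{D.1}$$

The use of directional maximal functions to control square functions goes back to Córdoba and Fefferman (1977).

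*Proof of the upper bound in Theorem 6.* First let $d=2$. By eq. (3), $s^2=\sum_{i\le m}\rho_i$, where $\rho_i\ge0$ is constant along lines in some direction $v_i$. For $\delta>0$, let $f=(s+\delta)^{1/4}$ on $V$ and $f=0$ elsewhere. Put $W=(4Mf)^4$.

Let $x\in U$, and let $I$ be the intersection of $V$ with the line through $x$ in direction $v_i$. Then $|I|\ge1$ and $\int_If\le4Mf(x)$. Hölder's inequality gives $|I|^5\le(\int_If)^4\int_If^{-4}$. Hence

$$\frac1{W(x)}\le\int_I\frac1{s+\delta}.$$

Multiply by the constant value of $\rho_i$ on the line. Integrate over the chord in $U$, whose length is less than one, and then over all parallel lines. Summing over $i$, we obtain

$$\int_U\frac{s^2}{W}\le\int_V\frac{s^2}{s+\delta}\le\int_Vs.$$

By the Cauchy–Schwarz inequality and eq. (D.1),

$$\Big(\int_Us\Big)^2\le\int_UW\int_U\frac{s^2}{W}\le C\log m\int_V(s+\delta)\int_Vs.$$

Letting $\delta\to0$ proves eq. (7) in the plane.

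For $d>2$, the restriction of $s^2$ to any plane through the origin has the same form, so the planar bound applies on each such plane. Averaging over these planes with the weight $|x|^{d-2}$ recovers a constant multiple of Lebesgue measure. This weight is smaller everywhere on $U$ than anywhere on $V$, so eq. (7) follows. ∎

*Proof of the lower bound in Theorem 6.* Constants here may depend on $d$. Write $x=(\bar x,x_d)$. Apply Lemma A.1 with $n=d-1$, $r=1/(5\sqrt d)$, $R=1$, and $N=\lfloor\log_2m\rfloor$. Then $Q\times[-\frac18,\frac18]$ lies in $U$, and $Q'\times[-\frac18,\frac18]$ is disjoint from $V$.

Let $\kappa=8(C+1)$, where $C$ is the constant of that lemma. Take the $2^N$ units $\Psi\big(2^N(\kappa x_d-y_u(\bar x))\big)$, each with mass $4^{-N}$. Up to constant factors, $s(x)^2$ equals $\rho(\bar x,\kappa x_d)$, where

$$\rho(\bar x,t)=\sum_u\exp\!\big(-4^N(t-y_u(\bar x))^2\big).$$

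For $\bar x\in Q$, the intervals $[y_u,\,y_u+c2^{-N}]$ do not overlap, and $\rho\ge e^{-1}$ on them. They have total length $c$ and correspond to points with $|x_d|\le\frac18$. Thus $\int_Us$ is bounded below independently of $N$.

Let $S(\bar x)$ be the set of $t$ within $N2^{-N}$ of some $y_u(\bar x)$. Outside this set, $\rho\le2^Ne^{-N^2}=O(1/N)$. If $x\in V$ and $\kappa x_d\in S(\bar x)$, then $|x_d|\le\frac18$, and so $\bar x\notin Q'$. For such $\bar x$, Lemma A.1 gives

$$|S(\bar x)|\le C/N+2N2^{-N/2}=O(1/N).$$

Since $\int\rho\,dt=\sqrt\pi$, the Cauchy–Schwarz inequality bounds $\int_{S(\bar x)}\sqrt\rho\,dt$ by $O(N^{-1/2})$. Therefore $0<\int_Vs=O(N^{-1/2})$, as required. ∎

## References

Amari, S. & Armstrong, J. (2014). Curvature of Hessian manifolds. *Differential Geometry and its Applications*, *33*:1–12.

Amari, S. & Wu, S. (1999). Improving support vector machine classifiers by modifying kernel functions. *Neural Networks*, *12*(6):783–789.

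Besicovitch, A. S. (1928). On Kakeya's problem and a similar one. *Mathematische Zeitschrift*, *27*:312–320.

Burges, C. J. C. (1999). Geometry and invariance in kernel based methods. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press.

Cho, Y. & Saul, L. K. (2009). Kernel methods for deep learning. In *Advances in Neural Information Processing Systems 22*, pages 342–350.

Cho, Y. & Saul, L. K. (2011). Analysis and extension of arc-cosine kernels for large margin classification. arXiv:1112.3712.

Córdoba, A. & Fefferman, R. (1977). On the equivalence between the boundedness of certain classes of maximal and multiplier operators in Fourier analysis. *Proceedings of the National Academy of Sciences*, *74*:423–425.

Cortes, C., Mohri, M., & Talwalkar, A. (2010). On the impact of kernel approximation on learning accuracy. In *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*.

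Falconer, K. J. (1986). Sets with prescribed projections and Nikodym sets. *Proceedings of the London Mathematical Society*, *53*:48–64.

Fefferman, C. (1971). The multiplier problem for the ball. *Annals of Mathematics*, *94*:330–336.

Gromov, M. (1986). *Partial Differential Relations*. Springer.

Katz, N. H. (1999). Maximal operators over arbitrary sets of directions. *Duke Mathematical Journal*, *97*:67–79.

Keich, U. (1999). On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$. *Bulletin of the London Mathematical Society*, *31*:213–221.

Kuiper, N. H. (1955). On $C^1$-isometric imbeddings I. *Indagationes Mathematicae*, *17*:545–556.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, *6*:861–867.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, *60*:383–396.

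Perron, O. (1928). Über einen Satz von Besicovitsch. *Mathematische Zeitschrift*, *28*:383–386.

Simon, J. B., Anand, S., & DeWeese, M. R. (2022). Reverse engineering the neural tangent kernel. In *Proceedings of the 39th International Conference on Machine Learning*.

Williams, C. K. I. (1998). Computation with infinite neural networks. *Neural Computation*, *10*(5):1203–1216.

Zavatone-Veth, J. A., Yang, S., Rubinfien, J. A., & Pehlevan, C. (2023). How does training shape the Riemannian geometry of neural network representations? arXiv:2301.11375.
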